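# Throughput Traps in Proportional-Fair Sharing Algorithms: Which Utilities and Penalties Avoid Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional fair sharing (PFS) and its analogs weight each user's current rate by the marginal utility of its discounted throughput. On a stationary channel the limit is unique and optimal, and Kushner and Whiting used the freedom in the utility to impose minimum throughput requirements through penalties. We ask whether such a scheduler can be trapped when the channel statistics vary on the time scale of the discounting. A trap is a periodic regime that is worse, for every user at every time, than another regime of the same scheduler on the same channel. We settle this for utilities with a positive, locally Lipschitz derivative and an almost everywhere negative second derivative. The mean ODE has no traps, for any number of users and any bounded, Lipschitz, cooperative channel, if and only if either the relative risk aversion is at most one, or the absolute risk aversion is nonincreasing and the relative risk aversion is nondecreasing. In these cases all solutions merge. Otherwise there is a trap with one user served per slot, and for small discount factors it holds the algorithm itself forever. The number of users and the peak rate needed depend on the utility. In particular, every nonzero concave penalty with a Lipschitz derivative, added to $\log(\theta+d)$, has a trap once $d$ is small. With two users and a steep penalty, both users can remain below the requirement forever on a channel where plain PFS exceeds it by an arbitrarily large factor. A modified averaging recursion removes the traps from the ODE and keeps the stationary limit.

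## 1 Introduction and Background

A transmitter serves $N$ backlogged mobile users over a fading channel. In each time slot it learns the rate available to each user, and it selects the user for which this rate, multiplied by a weight, is largest. The weight is the derivative of a concave utility, evaluated at the user's discounted throughput. The logarithmic utility gives PFS.

The stationary theory is well developed. As the discount factor goes to zero, the throughputs follow a mean ODE whose unique limit point maximizes the total utility [1, 7, 14]. Kushner and Whiting [6] emphasized that the ODE is *cooperative*: raising one user's throughput cannot reduce the service given to another. They proposed to handle a minimum throughput requirement by adding a penalty to the utility. This preserves cooperativeness, and on a stationary channel it preserves convergence and optimality as well.

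Throughputs are discounted because channel statistics change. Once they do, cooperativeness has a less welcome side. A user with a low throughput claims slots in which its channel is poor. That lowers the throughputs of the others, who later claim poor slots in turn. Can this sustain itself, so that the scheduler stays in a regime where everyone is worse off? For which utilities and penalties is that impossible?

We give a complete answer for the class of utilities in A1 below. Exactly two families are safe, and both are familiar from the theory of risk. The logarithm belongs to both, but it loses this protection when almost any penalty is added. The main work is to construct a trap for every utility outside the two families.

We have not found this question in earlier work.¹ Section 2 gives the model. Section 3 proves the criterion. Section 4 applies it to minimum throughput requirements, gives an explicit two-user example, and describes a remedy.

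> ¹ Neely [11] bounds the time taken to adapt after the statistics change and then stay fixed. Yang, Liao, Gao and Kroer [15] give guarantees for the undiscounted logarithmic rule under nonstationary and adversarial inputs. The instability found by Andrews [2] concerns queues fed by arrivals, whereas our users are always backlogged. The sufficiency half of our criterion uses a standard method: a monotone system is shown to be nonexpansive in a sum-type or max-type metric [5], and contraction forces a unique response to periodic inputs [12].

## 2 The Algorithm and Its Mean ODE: Outline of Past Results

**The algorithm.** User $i$ has utility $U_i$ and *weight* $w_i=U_i'$. Its available rate in slot $n$ is $r_{i,n}$, and $I_{i,n}$ indicates that it is selected. With discount factor $\epsilon\in(0,1)$,

$$\theta_{i,n+1}=\theta_{i,n}+\epsilon\,[r_{i,n+1}I_{i,n+1}-\theta_{i,n}].\tag{1}$$

The user selected for slot $n+1$ is

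$$\arg\max_i\; r_{i,n+1}\,w_i(\theta_{i,n}),\tag{2}$$

with ties broken arbitrarily. Plain PFS has $w_i(x)=1/(x+d)$, where $d>0$ is small. Summing (1) shows that $\theta_{i,n}$ and the data actually delivered have the same long-run average.

**A1.** *Each weight $w$ is positive on $[0,\infty)$, is Lipschitz on bounded intervals, and has $w'<0$ almost everywhere.*

Let $D_w$ be the set of $x>0$ at which $w'(x)$ exists and is negative. On $D_w$, define the *absolute* and *relative risk aversions*

$$A(x)=-w'(x)/w(x),\qquad \eta(x)=xA(x).$$

**The limiting process.** Let the distribution of the rates in slot $n+1$ depend on the slow time $t=n\epsilon$. Write $\Gamma(t,v)$ for the mean vector of delivered rates when the weights are frozen at $v\in(0,\infty)^N$. For the rule (2),

$$\Gamma_i(t,v)=E_t\,r_i\,I_{\{r_iv_i>r_jv_j,\ j\ne i\}}.\tag{3}$$

Stochastic approximation [8] associates with (1) the mean ODE

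$$\dot\theta=\Gamma(t,w(\theta))-\theta,\qquad w(\theta)=(w_i(\theta_i),\,i\le N).\tag{4}$$

We call $\Gamma$ a *cooperative channel* if it satisfies the following condition.

**A2.** *$\Gamma$ takes values in $[0,R]^N$ for some $R<\infty$. It is measurable in $t$, and Lipschitz in $v$ on compact sets, uniformly in $t$. Also:*

*(i) $\Gamma(t,sv)=\Gamma(t,v)$ for $s>0$;*

*(ii) $v\cdot\Gamma(t,v)\ge v\cdot\Gamma(t,v')$ for all $v,v'$;*

*(iii) $\Gamma_i(t,v)$ is nonincreasing in $v_j$ for $j\neq i$.*

The function (3) satisfies A2 if the rates have a uniformly bounded density on $[0,R]^N$. Properties (i)–(iii) are immediate. For the Lipschitz property, note that the selections under $v$ and $v'$ differ only if some $r_i/r_j$ lies between $v_j/v_i$ and $v_j'/v_i'$. This set has volume $O(|v-v'|)$. A2 also covers the power allocation model of [6, Section 3.1] with bounded gains.²

**Monotonicity.** Vector inequalities are componentwise, and $x\ll y$ means that $x_i<y_i$ for all $i$. By A2(iii), the ODE preserves order [13]:

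$$\theta(0)\le\tilde\theta(0)\quad\Longrightarrow\quad\theta(t)\le\tilde\theta(t)\ \text{ for all } t\ge0.\tag{5}$$

Time dependence causes no difficulty, since $\sum_i(\theta_i-\tilde\theta_i)^+$ has derivative at most a constant times itself. The cube $[0,R]^N$ is invariant, and we always take $R$ large enough that it contains the initial conditions under discussion.

**Traps.** A system has a *trap* if its channel is periodic and (4) has two solutions of that period with $\theta^-(t)\ll\theta^+(t)$ for all $t$. A family of weights is *safe* if no system has a trap when its users, in any number, draw their weights from the family and its channel satisfies A2.

> ² There the rates are $\log^+(b_iv_i/\mu)$, where the multiplier $\mu$ is nondecreasing and homogeneous of degree one in $v$. The knapsack model of [6, Section 3.3] need not satisfy (iii). If the choice is between user 1 alone and users 2 and 3 together, then raising $v_2$ can help user 3.

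## 3 Utilities With and Without Traps

**3.1. The Criterion.** Consider two conditions on a weight.

**C1.** *$xw(x)$ is nondecreasing. Equivalently, $\eta\le1$ on $D_w$.*

**C2.** *On $D_w$, $A$ is nonincreasing and $\eta$ is nondecreasing.*

C2 is the pair of hypotheses on risk aversion proposed by Arrow [4]. It gives $xA(x)/y\le A(y)\le A(x)$ for $x<y$ in $D_w$. Since A1 makes $A$ bounded near zero, $A$ then extends to a positive continuous function on $[0,\infty)$, and $w$ is continuously differentiable.

**Theorem 1.** *Assume A1 and A2. Suppose that all users satisfy C1, or that all users satisfy C2. Then the difference of any two solutions of (4) tends to zero. If the channel is periodic, there is exactly one periodic solution.*

**Theorem 2.** *Take two weights satisfying A1, possibly the same, such that the first violates C1 and the second violates C2. Then there are a finite set of users with these weights, a periodic channel of the form (3), vectors $0\ll x^-\ll x^+$, and $\rho>0$ with the following properties.*

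*(a) The rates are independent, and are uniformly distributed on bounded intervals that are piecewise constant in $t$.*

*(b) If $\theta,\tilde\theta$ solve (4) with $\theta(0)\le x^-$ and $\tilde\theta(0)\ge x^+$, then $\tilde\theta_i(t)\ge\theta_i(t)+\rho$ for all $i$ and $t$. In particular, the system has a trap.*

*(c) For all small $\epsilon$, the same separation holds between runs of the algorithm (1), (2), in every slot and for all rate sequences lying in the given intervals.*

Together, the theorems say that **a family of weights satisfying A1 is safe if and only if all its members satisfy C1 or all its members satisfy C2.** In Theorem 2, the usual initial condition $\theta_0=0$ is on the bad side of the trap.

**Examples.** The $\alpha$-fair weights $(x+d)^{-\alpha}$, $\alpha>0$ [10], all satisfy C2, as does $e^{-x}$. Safety is not preserved by addition. For $d<1$, take $w(x)=(x+d)^{-1}+(x+d)^{-2}$. Then $xw(x)$ tends to one from above, so C1 fails. Since $\eta\to1$, C2 would imply C1, so C2 fails too.

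**3.2. Proof of Theorem 1.** By (5), it is enough to compare the solution $\theta^-$ started at $0$ with the solution $\theta^+$ started at $(R,\dots,R)$. Superscripts $\pm$ denote evaluation along these solutions. Put $h^\pm=\Gamma(t,w^\pm)$ and $z=\theta^+-\theta^-\ge0$. Then $w^-\ge w^+$ and

$$\dot z_i\le h_i^+-z_i.\tag{6}$$

Statements about derivatives hold almost everywhere.

*The case C1.* Let $W=\sum_i[U_i(\theta_i^+)-U_i(\theta_i^-)]\ge0$. By C1 and A2(ii),

$$\dot W=w^+\!\cdot h^+-w^-\!\cdot h^--\sum_i(\theta_i^+w_i^+-\theta_i^-w_i^-)\le-\sum_i(w_i^--w_i^+)h_i^+.$$

Fix $\gamma>0$. When $z_i>\gamma$, the difference $w_i^--w_i^+$ is bounded away from zero. Hence $f=h_i^+I_{\{z_i>\gamma\}}$ is integrable on $[0,\infty)$. By (6), $y=(z_i-\gamma)^+$ satisfies $\dot y\le f-y$, so $y\to0$. Since $\gamma$ is arbitrary, $z\to0$.

*The case C2.* Let $V_i=\log(w_i^-/w_i^+)\ge0$ and $V=\max_iV_i$. The vector $v=e^Vw^+$ satisfies $v\ge w^-$, and A2(i) gives $\Gamma(t,v)=h^+$. Lower the components $j\ne i$ of $v$ to $w_j^-$. By A2(iii), this does not decrease $\Gamma_i$. The resulting vector differs from $w^-$ only by the factor $e^{V-V_i}$ in component $i$. So, for a constant $C$,

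$$h_i^+\le h_i^-+C(V-V_i).\tag{7}$$

Differentiation gives

$$\dot V_i=A_i^+(h_i^+-h_i^-)-\big[(A_i^--A_i^+)h_i^-+(\eta_i^+-\eta_i^-)\big].$$

By C2, both differences in the bracket are nonnegative. Since $h_i^-,\theta_i^-\le R$, the bracket is at least

$$\frac{h_i^-}{R}\big[(A_i^--A_i^+)\theta_i^-+\eta_i^+-\eta_i^-\big]=\frac{h_i^-}{R}\,A_i^+z_i.$$

Thus, with a larger $C$ and with $\kappa=\min_iA_i(R)/R>0$,

$$\dot V_i\le C(V-V_i)-\kappa h_i^-z_i.\tag{8}$$

Applying (8) to a maximizing index shows that $V$ is nonincreasing.

Suppose that its limit $V_\infty$ is positive. Choose $\gamma>0$ such that $V_i\ge V_\infty/2$ implies $z_i\ge\gamma$, and choose $S$ with $Re^{-S}<\gamma/2$. For large $t_0$, put $\Delta=V(t_0)-V_\infty$, and let $i$ attain the maximum at time $t_0+S$. On $[t_0,t_0+S]$, the function $\zeta=V(t_0)-V_i$ satisfies

$$\zeta\ge V-V_i\ge0,\qquad \dot\zeta\ge-C\zeta+\kappa h_i^-z_i,\qquad \zeta(t_0+S)\le\Delta.$$

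It follows that $\sup\zeta$ and $\kappa\int h_i^-z_i\,dt$, taken over this interval, are both at most $e^{CS}\Delta$.

As $t_0\to\infty$ we have $\Delta\to0$, so eventually $z_i\ge\gamma$ throughout the interval. Then $\int h_i^-dt=O(\Delta)$, and (7) gives $\int h_i^+dt=O(\Delta)$. By (6),

$$\gamma\le z_i(t_0+S)\le Re^{-S}+O(\Delta),$$

a contradiction. Hence $V\to0$, and so $z\to0$.

In either case, for a periodic channel the period map has a fixed point in $[0,R]^N$ by Brouwer's theorem. It is unique because solutions merge. ∎

**3.3. Proof of Theorem 2: A Linear Model.** Picture two nearby runs, both close to a vector of *levels* $X$ and separated by a small multiple of a *gap* vector $z\ge0$. For a user with $X_i\in D_{w_i}$, define

$$\text{heat}=w_i(X_i)z_i,\qquad \text{temperature}=T_i=A_i(X_i)z_i,\qquad \text{capacity}=c_i=\frac{w_i(X_i)}{A_i(X_i)}.$$

The names reflect what happens when two users compete near a tie. The lower run serves the hotter user and the upper run serves the colder one, so heat passes from the first to the second and is conserved to first order.

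In this subsection we build a cycle of linear operations that enlarges every gap. Section 3.4 realizes that cycle by a channel.

**Moves.** A *move* consists of a weight $w$, two levels $x,y\in D_w$, and a duration $\tau>0$ with $y>e^{-\tau}x$. In a move, the user is idle for time $\tau$ and then receives the same amount in both runs, bringing it to level $y$. Its gap is multiplied by $e^{-\tau}$. Its heat and temperature are therefore multiplied by

$$H=e^{-\tau}\frac{w(y)}{w(x)},\qquad G=e^{-\tau}\frac{A(y)}{A(x)}.$$

**Lemma 1.** *Under the hypotheses of Theorem 2, there is a finite list of moves with $\prod H_k>1$ and $\prod G_k>1$.*

*Proof.* We may use the limiting durations $e^{-\tau}=\min\{1,y/x\}$, since the conclusion survives a small increase in each $\tau$. Suppose that no such list exists.

The failure of C2 provides a move with $G_0>1$: an upward move if $A$ increases somewhere, or a downward move if $\eta$ decreases somewhere. This move must have $H_0\le1$. Put $L=(1-\log H_0)/\log G_0>0$. We claim that every move satisfies

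$$H>1\quad\Longrightarrow\quad \log H\le-L\log G.\tag{9}$$

Indeed, a move with $H>1$ must have $G\le1$. If it violated (9), there would be a rational $s>0$ with

$$\frac{-\log G}{\log G_0}<s<\frac{\log H}{1-\log H_0}.$$

Then $GG_0^s>1$ and $HH_0^s>1$. Clearing the denominator of $s$ would give a list of the required kind.

Now take the weight that violates C1, and choose $y\in D_w$ with $\eta(y)>1$. For $s\ge0$, put

$$F(s)=\log\frac{y\,w(y)}{ye^s\,w(ye^s)}.$$

This function is finite and locally Lipschitz, and it is positive for small $s>0$. Whenever $ye^s\in D_w$, we have $F'(s)=\eta(ye^s)-1$, and the move from $ye^s$ down to $y$ has $\log H=F(s)$ and $G=\eta(y)/\eta(ye^s)$. By (9), at almost every $s$ with $F(s)>0$,

$$F'(s)\ge\eta(y)e^{F(s)/L}-1\ge(\eta(y)-1)e^{F(s)/L}.$$

So $F$ stays positive, and $e^{-F/L}$ decreases at rate at least $(\eta(y)-1)/L$ forever. This is impossible. ∎

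**Contacts.** A *contact* between users $i$ and $j$ leaves the levels unchanged and replaces both temperatures by $(c_iT_i+c_jT_j)/(c_i+c_j)$. It is a linear map of the gaps with nonnegative coefficients.

The gains in Lemma 1 may be very small, so heat must be handed from one move to the next with almost no loss. For this we use the principle of the counterflow heat exchanger, in which the two bodies are divided into many small parts (see [9]).

**Lemma 2.** *Let $c,c',\mu,\mu'>0$ and $0<\kappa<\min\{1,\mu c/(\mu'c')\}$. Take $\lceil\mu M\rceil$ donors of capacity $c$ and $\lceil\mu'M\rceil$ receivers of capacity $c'$. For all large $M$, there is a finite sequence of contacts, connecting all these users, with the following property. If the donors start at temperatures at least $T$, and the receivers at nonnegative temperatures, then all receivers end at temperatures at least $\kappa T$.*

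*Proof.* By linearity and positivity, we may assume that the donors start at $1$ and the receivers at $0$. Choose $\kappa'$ with $\kappa<\kappa'<\min\{1,\mu c/(\mu'c')\}$. Put $J=\lceil\mu M\rceil$ and $k=\lfloor\kappa'\lceil\mu'M\rceil\rfloor$.

Let receivers $1,\dots,k$, one after another, each contact donors $1,\dots,J$ in order. Let $T(a,b)$ be the common temperature after receiver $a$ meets donor $b$. With $p=c/(c+c')$,

$$T(a,b)=p\,T(a-1,b)+(1-p)\,T(a,b-1),\qquad T(0,b)=1,\quad T(a,0)=0.$$

Hence $T(a,J)$ is the probability of $a$ successes before $J$ failures in Bernoulli trials with success probability $p$. Since $k/J\to\kappa'\mu'/\mu<p/(1-p)$, the law of large numbers gives $\min_{a\le k}T(a,J)\to1$. So for large $M$ the mean temperature of all the receivers exceeds $\kappa$.

Next, repeatedly put the hottest receiver in contact with the coldest. This preserves the mean and reduces the sum of squares by half the square of their difference. After finitely many steps, every receiver is above $\kappa$. Further contacts among the receivers cannot lower their minimum, and we add enough of them to connect all the users. ∎

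**The cycle.** Let the moves of Lemma 1 be $(w^{(k)},x_k,y_k,\tau_k)$, $k=1,\dots,\ell$, and write $c^{(k)}(\cdot)$ for the corresponding capacity functions. By repeating the list, we can arrange that $\ell\ge2$ and

$$(x_k/y_k)^{1/(\ell-1)}>e^{-\tau_j}\quad\text{for all } j,k.\tag{10}$$

Form $\ell$ disjoint groups, with indices taken modulo $\ell$. Group $k$ has $\lceil\mu_kM\rceil$ users with weight $w^{(k)}$, where

$$\mu_1=1,\qquad \mu_kc^{(k)}(x_k)=\mu_{k-1}c^{(k-1)}(y_{k-1}),\quad 2\le k\le\ell.$$

Since $c^{(k)}(y_k)/c^{(k)}(x_k)=H_k/G_k$, we have

$$\frac{\mu_\ell c^{(\ell)}(y_\ell)}{\mu_1c^{(1)}(x_1)}=\prod_k\frac{H_k}{G_k}.\tag{11}$$

Define level vectors $X^0,\dots,X^\ell=X^0$ as follows. The members of group $k$ are at $x_k$ in $X^{k-1}$ and at $y_k$ in $X^k$. They return to $x_k$ by equal ratios in the other $\ell-1$ steps. By (10) and the definition of a move,

$$X^k\gg e^{-\tau_k}X^{k-1}.\tag{12}$$

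Stage $k$ of the cycle has two parts. First, at the levels $X^{k-1}$, apply Lemma 2 with group $k-1$ as donors and group $k$ as receivers. Their levels $y_{k-1}$ and $x_k$ lie in the respective sets $D_w$. Second, multiply all gaps by $e^{-\tau_k}$ and change the levels to $X^k$. Let $\Lambda$ be the nonnegative matrix by which the $\ell$ stages act on the gaps.

Start with group $\ell$ at temperature one and all other gaps zero. By (11), the first transfer can retain a fraction of the temperature arbitrarily close to $\min\{1,\prod H_k/G_k\}$. Each later transfer can retain a fraction arbitrarily close to one. The second part of stage $k$ multiplies the temperatures in group $k$ by $G_k$. So for large $M$, the final temperatures in group $\ell$ are bounded below by a number as close as we wish to

$$\min\Big\{1,\prod_k\frac{H_k}{G_k}\Big\}\prod_kG_k=\min\Big\{\prod_kG_k,\ \prod_kH_k\Big\}>1.$$

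Fix $M$ so that this lower bound exceeds one. Then $\Lambda$ has spectral radius greater than one. It is also irreducible, because every factor has a positive diagonal and the contacts connect all users. The Perron–Frobenius theorem gives $z\gg0$ with $\Lambda z\gg z$.

Finally, replace each contact by a *partial contact*, which transfers only the fraction $\beta<1$ of the heat that a full contact would transfer. Call the resulting matrix $\Lambda_\beta$. By continuity, we can fix $\beta$ so that

$$\Lambda_\beta z\gg z.\tag{13}$$

Starting from this $z$, all gaps remain positive throughout the cycle.

**3.4. Proof of Theorem 2: The Channel.** We first realize the cycle by two kinds of idealized event.

- An *idle period* of length $\tau$ multiplies the state by $e^{-\tau}$.
- An *offer* is a vector $p\ge0$. User $i$ *wins* it at the state $\theta$ if

$$p_iw_i(\theta_i+p_i)>p_jw_j(\theta_j)\quad\text{for all } j\ne i.\tag{14}$$

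The winner's component is then increased by $p_i$.

For small $\delta>0$, start two states at $x^-=X^0$ and $x^+=X^0+\delta z$. We apply the same events to both and maintain

$$\theta^-=X+O(\delta),\qquad \theta^+-\theta^-=\delta\zeta+o(\delta),\tag{15}$$

where $X$ and $\zeta$ are the current levels and gaps in the linear model. The number of events does not depend on $\delta$.

**Realizing a partial contact.** If the two temperatures are equal, nothing is needed. Suppose that $T_i>T_j$. The heat to be transferred is $Q=\beta(T_i-T_j)/(1/c_i+1/c_j)$, and the remaining temperature difference is $\Delta=(1-\beta)(T_i-T_j)>0$. Make an offer whose only nonzero components are

$$p_i=\frac{\delta Q}{w_i(X_i)},\qquad p_j=p_i\,\frac{w_i(\theta_i^-+p_i)}{w_j(\theta_j^-)}\,e^{-\delta\Delta/2}=\frac{\delta Q}{w_j(X_j)}+o(\delta).$$

By construction, $i$ wins at $\theta^-$. The weights are differentiable at $X_i$ and $X_j$, so (15) gives

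$$\begin{aligned}
\log\frac{p_jw_j(\theta_j^++p_j)}{p_iw_i(\theta_i^+)}
&=\log\frac{w_i(\theta_i^-+p_i)}{w_i(\theta_i^+)}-\log\frac{w_j(\theta_j^-)}{w_j(\theta_j^++p_j)}-\frac{\delta\Delta}{2}\\
&=\delta\Big(T_i-\frac Q{c_i}\Big)-\delta\Big(T_j+\frac Q{c_j}\Big)-\frac{\delta\Delta}2+o(\delta)\\
&=\frac{\delta\Delta}{2}+o(\delta).
\end{aligned}$$

Thus $j$ wins at $\theta^+$ for small $\delta$. The gap of user $i$ falls by $p_i$ and that of user $j$ rises by $p_j$. This preserves (15).

**Realizing a change of levels.** In stage $k$, use an idle period of length $\tau_k$. Then make an offer to each user alone, of the size that brings the lower state to $X^k$. These sizes are positive for small $\delta$, by (12). Such an offer is won by the same user in both states, so it does not affect the gaps.

In the last stage, aim at $X^0-\delta b$ instead, where $b=(\Lambda_\beta z-z)/2\gg0$ by (13). The final states are then

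$$x^--\delta b\ll x^-\qquad\text{and}\qquad x^++\delta b+o(\delta)\gg x^+.\tag{16}$$

Fix $\delta$ so small that all the preceding strict inequalities hold and $\theta^-\ll\theta^+$ after every event.

**The rates.** Let $\nu>0$ be small. Replace an idle period by an interval of the same length, on which the rates are uniform on $[0,\nu]$. Replace an offer $p$ by an interval of length $\nu$, on which $r_j$ is uniform on $[p_j/\nu,\ p_j/\nu+\nu]$. Take the rates independent, and repeat the sequence periodically. This is the channel in (a).

Define reference paths $\vartheta^\pm(t)$ over one period by interpolating the idealized states, exponentially during idle periods and linearly during offers. For some $\rho>0$ independent of $\nu$, every component of $\vartheta^+-\vartheta^-$ is at least $3\rho$.

We claim that for each $\gamma>0$, if $\nu$ is small and then $\epsilon$ is small, the following bounds hold componentwise throughout the period:

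$$\theta_0\le x^-\ \Longrightarrow\ \theta\le\vartheta^-+\gamma,\qquad\qquad \theta_0\ge x^+\ \Longrightarrow\ \theta\ge\vartheta^+-\gamma.\tag{17}$$

There are finitely many intervals. It is therefore enough to show that a sufficiently small one-sided error $\gamma'$ at the start of an interval grows to at most $\gamma'+o(1)$ during it. Here $o(1)$ refers to $\epsilon\to0$ followed by $\nu\to0$. For an idle period this is immediate from (1).

Consider an offer won by $i$ at the reference state $\vartheta$. By (14) and monotonicity of the weights, there is $\gamma_0>0$ such that, for small $\nu$, all admissible rates, and each $j\ne i$,

$$\theta_i\le\vartheta_i+p_i+\gamma_0,\quad \theta_j\ge\vartheta_j-\gamma_0\quad\Longrightarrow\quad r_iw_i(\theta_i)>r_jw_j(\theta_j).\tag{18}$$

Take $\gamma'<\gamma_0/2$.

*The lower run.* The component $\theta_i$ rises at speed at most $p_i/\nu+\nu$, so it stays below its reference path plus $\gamma'+o(1)$. By (18), a user $j\neq i$ is then never selected while $\theta_j\ge\vartheta_j$. Hence $\theta_j\le\vartheta_j+\gamma'+O(\epsilon/\nu)$.

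*The upper run.* The interval has length $\nu$, so every component stays above $\vartheta_j-\gamma'-o(1)$. By (18), user $i$ is selected whenever $\theta_i\le\vartheta_i+p_i$, and it then rises at speed at least $p_i/\nu-\vartheta_i-p_i$. If it reaches $\vartheta_i+p_i$, it can fall below that value by only $o(1)$. So it stays above its reference path minus $\gamma'+o(1)$.

This proves (17). The estimates are uniform in the alignment of the slots with the intervals. They apply equally to (4), because (18) holds for every admissible value of the rates.

Choose $\gamma$ smaller than $\rho$ and smaller than the margins in (16). At the end of the period, the lower run is again below $x^-$ and the upper run is again above $x^+$. Induction on the periods gives the separation in (b) and (c). The period map of (4) sends each of the boxes $\{0\le\theta\le x^-\}$ and $\{x^+\le\theta\le(R,\dots,R)\}$ into itself, so it has a fixed point in each. These give the trap. ∎

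## 4 Minimum Throughput Requirements

**4.1. The Safe Penalties.** Let $m>0$ be the required throughput. Following [6, Section 3.2], add a concave function $q$ to the utility. Call $q$ a *penalty* if $q'$ is Lipschitz, nonincreasing, and zero on $[m,\infty)$. The standard example is $q(x)=-K[(m-x)^+]^2$, with $K>0$.

**Theorem 3.** *Let $w(x)=(x+d)^{-\alpha}+q'(x)$, where $\alpha\ge1$, $d>0$, and $q$ is a penalty. If $w$ is safe, then*

$$q'(x)\le x^{-\alpha}-(x+d)^{-\alpha}\quad\text{for all } x>0.\tag{19}$$

*Thus every nonzero penalty has a trap for all sufficiently small $d$. For $\alpha=1$, the weight is safe if and only if C1 holds. For $\alpha=1$ and the quadratic penalty, it is safe if and only if*

$$K\le\frac{d}{2m(m+d)^2}.\tag{20}$$

*Proof.* For $x>m$ we have $\eta(x)=\alpha x/(x+d)$, which tends to $\alpha$. Hence either of C1 and C2 implies $\eta\le\alpha$ on $D_w$. Then $x^\alpha w(x)$ is nondecreasing with limit one, which gives (19). The right side of (19) tends to zero with $d$.

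When $\alpha=1$, the bound $\eta\le\alpha$ is C1 itself, so C2 implies C1. For the quadratic penalty, the derivative of $xw(x)$ on $(0,m)$ is $d/(x+d)^2+2K(m-2x)$. Its infimum is $d/(m+d)^2-2Km$, which gives (20). ∎

So a safe penalty can add no more weight than would be gained by setting $d=0$.

Two classes of users can also be safe separately and unsafe together. A quadratic penalty satisfying (20) gives C1 but not C2, since $\eta$ jumps down at $m$. The weight $(x+d)^{-2}$ gives C2 but not C1. By Theorem 2, some population containing both has a trap.

**4.2. An Example With Two Users.** The traps of Theorem 2 may involve many users and a small gap. With a steep penalty, two users suffice and the loss can be arbitrarily large.

Choose units so that $m=1$, and let

$$w(x)=\frac1{x+d}+2K(1-x)^+.\tag{21}$$

Divide time into phases. The number $n_0$ of slots in a phase may vary, subject to $2/5\le(1-\epsilon)^{n_0}\le1/2$. In each phase one user is *strong*, with rates in $[B,2B]$, and the other is *weak*, with rates in $[1/4,1/2]$. The roles alternate. The rates and phase lengths are otherwise arbitrary, so the channel can be periodic or a stationary random process.

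**Theorem 4.** *Let $d>0$, $B\ge16$ and $K>32B^2$. For all sufficiently small $\epsilon$, depending only on $B$ and $K$, the following hold on every such channel.*

*(a) Under plain PFS, from any start in $[0,2B]^2$, both throughputs are at least $B/5$ from the fourth phase on.*

*(b) Under the weight (21), from any start in $[B/2,2B]^2$, both throughputs are always at least $B/5$.*

*(c) Under the weight (21), from any start in $[0,3/4]^2$, both throughputs are always less than $1$.*

*Proof.* Write $\theta_S$ and $\theta_W$ for the throughputs of the strong and weak users. Neither ever exceeds $2B$. If $\theta_W\ge1$, then either rule selects the strong user, since $B/(2B+d)>1/(2+2d)$.

A strong user that gets every slot of a phase never falls below the smaller of $B$ and its starting value, and it ends the phase with at least $B/2$. It then stays at or above $B/5>1$ during the next phase. Induction on the phases proves (b).

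For the other parts, consider the state $n$ slots into a phase. These slots have total discount weight $s=1-(1-\epsilon)^n$. Let $\sigma\le s$ be the weight of those given to the strong user.

(a) We have $\theta_S\ge B\sigma$ and $\theta_W\ge(s-\sigma)/4$. Plain PFS selects the weak user only if $\theta_S\ge2B\theta_W$, and these three inequalities imply $\theta_S\ge Bs/3$. Whichever user is selected, (1) therefore preserves the bound $\theta_S\ge Bs/3-\epsilon B$.

So the first strong user ends its phase with at least $B/6-\epsilon B$. During the second phase it stays at or above $(2/5)(B/6-\epsilon B)$, which is at least one for small $\epsilon$. From the second phase on, the strong user therefore gets every slot. The argument for (b) now gives (a).

(c) Suppose that a phase begins with $\theta_W<1$ and $\theta_S\le3/4$. During the phase,

$$\theta_S\le\frac34+2B\sigma,\qquad \theta_W\le1-s+\frac{s-\sigma}2=1-\frac{s+\sigma}2\le1-\sigma.$$

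Thus $\theta_W$ stays below $1$ and ends the phase at no more than $3/4$. Also $1-\theta_W\ge(\theta_S-3/4)/(2B)$.

If $\theta_S\ge1-2B\epsilon$, the two quantities compared in (2) satisfy

$$r_Ww(\theta_W)\ge\frac{K(1-8B\epsilon)}{16B},\qquad r_Sw(\theta_S)\le2B\Big[\frac1{1-2B\epsilon}+4KB\epsilon\Big].$$

Since $K>32B^2$, the first is larger for small $\epsilon$, and the strong user is not selected. If instead $\theta_S<1-2B\epsilon$, one slot cannot take it to $1$. So $\theta_S<1$ throughout, and the next phase again begins with the assumed inequalities. ∎

Started from zero, the penalized rule never meets the requirement for either user. Without the penalty, both users would soon exceed it permanently by the factor $B/5$.

**4.3. A Modified Recursion.** The traps can be removed without changing the stationary objective. Let $w_i(x)=1/(x+d)+q_i'(x)$, where $q_i$ is a penalty with requirement $m_i$. In (2), replace $\theta_{i,n}$ by an internal state $\chi_{i,n}$, updated by

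$$\frac1{w_i(\chi_{i,n+1})}=\frac1{w_i(\chi_{i,n})}\left[1+\epsilon\,\frac{r_{i,n+1}I_{i,n+1}-\chi_{i,n}}{\chi_{i,n}+d}\right].\tag{22}$$

Since $w_i(0)-w_i(x)\ge x/[d(x+d)]$, the new state is well defined and nonnegative when $\epsilon\le1/(d\,w_i(0))$. While the state stays at or above $m_i$, (22) is exactly (1). Multiplicative weight updates are also used in the token counter rule of [3].

With $y_i=-\log w_i(\chi_i)$, the mean ODE is

$$\dot y_i=\frac{h_i+d}{\chi_i+d}-1,\qquad h=\Gamma(t,w(\chi)).\tag{23}$$

The map $\chi_i\mapsto y_i$ and its inverse are Lipschitz for $\chi_i\in[0,R]$, and the cube $[0,R]^N$ is invariant for $\chi$.

**Theorem 5.** *Under A2, for any penalties $q_i$, any two solutions of (23) approach each other exponentially fast, as do their delivered rates $h$. On a stationary channel, the delivered rates converge to the equilibrium of the penalized ODE (4). If some solution of the plain PFS ODE meets all the requirements for all large $t$, then every solution $\chi$ of (23) converges to that solution.*

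*Proof.* For two solutions, put $V=\max_i|y_i-\tilde y_i|$. Consider a maximizing index, and suppose without loss of generality that $y_i-\tilde y_i=V>0$. Then $e^Vw(\chi)\ge w(\tilde\chi)$, with equality in component $i$. By A2(i) and (iii), $h_i\le\tilde h_i$. Hence

$$\dot V\le(\tilde h_i+d)\Big[\frac1{\chi_i+d}-\frac1{\tilde\chi_i+d}\Big]\le-\frac{d\,(\chi_i-\tilde\chi_i)}{(R+d)^2}\le-\kappa V$$

for a constant $\kappa>0$. The Lipschitz property of $\Gamma$ gives the assertion about the rates.

On a stationary channel, the equilibria of (4) and (23) both solve $\chi=\Gamma(w(\chi))$, and a solution exists by Brouwer's theorem. Finally, a solution of the plain PFS ODE also solves (23) once it stays at or above all the $m_i$. ∎

**Comment on the scope.** Theorems 1 and 5 concern the mean ODE, while Theorems 2(c) and 4 hold for each sample path of the algorithm. The criterion allows any number of users and any finite peak rate. If either is fixed in advance, or if the fading is restricted to a family such as Rayleigh, then C1 and C2 remain sufficient whenever A2 holds, but we have not determined which further utilities become safe.
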